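# Tight Black-Box Lower Bounds for Computing the Quasiconcave Envelope in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Haskell, Huang and Xu compute the monotone Lipschitz quasiconcave envelope of $J$ data points, subject to ranking constraints and permutation invariance, with $O(J^2)$ linear programs (LPs). They then evaluate it at a new point with $O(\log J)$ LPs. We prove that both counts are optimal among randomized algorithms that access the data only through a black-box solver for these LPs, when the dimension may grow with $J$. Approximating even one value on the sample takes $\Omega(J^2)$ LPs in dimension at most $J^2$, and interpolation takes $\Omega(\log J)$ LPs in dimension $J+2$. We also drop permutation invariance and allow a much stronger solver, which handles non-convex problems in $r$ supporting hyperplanes at once. Then $\Theta(J^2/r)$ calls are necessary and sufficient in unrestricted dimension, for $r$ up to a small multiple of $J$. In polynomial dimension, $\Omega(J^2/(r\log^2J))$ calls are necessary, for $r$ up to a small multiple of $J/\log J$.

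## 1. Introduction

We ask how many LPs it takes to construct a quasiconcave envelope (QCoE). Let $\Theta\subset\mathbb R^N$ consist of $J$ points with lower bounds $\hat v(\theta)$, and let $\mathcal R\subset\Theta\times\Theta$ be a set of ranked pairs. Let $\mathcal F$ be the class of monotone, Lipschitz, permutation invariant, quasiconcave functions that respect these data. The QCoE is
$$\psi_{\mathcal F}(x):=\inf_{f\in\mathcal F}f(x).$$
The *value problem* asks for $\psi_{\mathcal F}$ on $\Theta$. The *interpolation problem* asks for it at one further point.

Haskell et al. [5, 6] compute such envelopes in preference robust optimization by mixed integer programming. Wu et al. [11] replace this with a sorting algorithm. It repeatedly solves a prediction LP for every unsorted point and fixes the point with the largest prediction, using $J(J-1)/2$ LPs in all. They interpolate by binary search with $O(\log J)$ LPs, and they also use binary search to optimize the envelope [12]. Neither count in [11] depends on $N$. We know of no earlier lower bound for either.

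The sorting algorithm discards all but one prediction in each round, so one might expect a subquadratic method. Such savings occur in related problems. Blikstad et al. [3] decide reachability in a hidden $n$-vertex bipartite digraph with $\tilde O(n^{3/2})$ randomized neighborhood queries, where breadth-first search takes quadratically many.

We work with black-box complexity in the sense of Nemirovski and Yudin [8]; see [9, 10] for recent lower bounds with other oracles. Three of our ingredients have precedents. Angluin [2] hides a term of a monotone formula among complementary pairs of variables. Nemirovski [7] builds instances whose pieces must be discovered in sequence. Afshani et al. [1] study a query game with a secret permutation and a secret bit string. Our main task is to realize a hidden sequence geometrically, so that an exact LP solution, which contains many real numbers, reveals no more than a single guess.

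Our contributions are as follows.

- The value problem needs $\Omega(J^2)$ prediction LPs in dimension $N\le J^2$ (Theorem 4.1). The algorithm may choose any subsets and right-hand sides. The bound holds even when the ranked pairs are disjoint and all sample values are $0$ or $1$.
- Interpolation needs $\Omega(\log J)$ prediction LPs in dimension $J+2$, even when the value problem is already solved (Theorem 5.1).
- Without permutation invariance, the quadratic bound holds in exponential dimension, and up to a factor $\log^2J$ in polynomial dimension. Here the solver may also accept non-convex subproblems (Theorem 6.2).

These results count solver calls. They do not bound the running time of algorithms that inspect all coordinates freely, and they do not address fixed dimension.

Section 2 defines the access model, and Section 3 analyzes a guessing game. Sections 4 and 5 treat the value and interpolation problems. Section 6 covers stronger solvers, and Section 7 concludes.

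**Notation.** We write $[n]=\{1,\dots,n\}$ and $u(A)=\sum_{\ell\in A}u_\ell$. The vector $\mathbf e_\ell$ is a unit vector, and $\mathbf 1$ is the vector of ones. Vector inequalities are componentwise. Asymptotic bounds refer to the worst instance with at most $J$ points.

## 2. Preliminaries

Let $N=MK$. We view a point as an $M\times K$ matrix and let $\Sigma$ be the set of row permutations. Following [11], $\mathcal F$ consists of the functions $f:\mathbb R^N\to\mathbb R$ with these properties.

- [QCo] The upper level sets of $f$ are convex.
- [Mon] $f(x)\le f(y)$ whenever $x\le y$.
- [Lip] $|f(x)-f(y)|\le L\|x-y\|_\infty$.
- [Prm] $f(\sigma(x))=f(x)$ for $\sigma\in\Sigma$.
- [Mjr] $f(\theta)\ge\hat v(\theta)$ for $\theta\in\Theta$.
- [Rnk] $f(\theta)\ge f(\theta')$ for $(\theta,\theta')\in\mathcal R$.

Property [Prm] is vacuous when $M=1$. Put $\Xi:=\{\xi\ge0:\|\xi\|_1\le L\}$. For a *base point* $\theta$, a nonempty set $S\subset\Theta\setminus\{\theta\}$ and $w\in\mathbb R^S$, the *prediction LP* is
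$$
\mathsf{LP}(\theta;S,w):\quad\min_{\upsilon\in\mathbb R,\ \xi\in\Xi}\ \upsilon\quad\text{s.t.}\quad\upsilon+\langle\xi,\sigma(\theta')-\theta\rangle\ge w(\theta'),\quad\forall\theta'\in S,\ \sigma\in\Sigma .
$$
The LP in [11] also bounds $\upsilon$ below by known constants. Its value is the maximum of those constants and the value above.

**Definition 2.1.** A *black-box algorithm* knows $M,K,L,\hat v,\mathcal R$ and labels for the points of $\Theta$, but not their coordinates. It adaptively submits queries $(\theta;S,w)$ with $\theta\in\Theta$. For interpolation at $x$, it may also take $\theta=x$. The solver returns the optimal value, an optimal solution, and optimal multipliers for the constraints other than $\xi\ge0$. All other computation is free.

The algorithm *estimates* a number if its error is less than $1/2$ with probability at least $2/3$, whichever optimal solutions the solver selects.

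The algorithms of [11, Sections 4 and 5] are black-box algorithms that use only optimal values. For such algorithms the solver's selection is irrelevant.

We will simplify prediction LPs with the following fact.

**Lemma 2.2.** *Delete some constraints indexed by $(\theta',\sigma)$ and some variables $\xi_\nu$ from a prediction LP. Suppose that the coefficients $(\sigma(\theta')-\theta)_\nu$ of each deleted variable are all nonpositive, or are bounded entrywise by those of one retained variable. If an optimal solution of the smaller LP satisfies the deleted constraints, then it and its multipliers, padded with zeros, are optimal for the original LP.*

*Proof.* The dual constraint of $\xi_\nu$ is $\sum p_{\theta',\sigma}(\sigma(\theta')-\theta)_\nu\le\mu$, where $p\ge0$ and $\mu\ge0$. It therefore holds for each deleted variable. So the padded solutions are primal and dual feasible, with equal objective values. ∎

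## 3. Hidden Chains

In this section we analyze a guessing game and connect it to the QCoE.

Fix an even integer $m\ge100$ and a group size $k$, and put $n=(m+1)k$. Split the variables $[n]$ into consecutive groups $G_0,\dots,G_m$ of size $k$. The set of *literals* is $\Lambda=[n]\times\{\pm1\}$. A vector $z$ *satisfies* a set of literals if $z_i=s$ for every $(i,s)$ in the set.

The secret has two independent parts. One is a uniform sign vector $\varepsilon\in\{\pm1\}^n$. The other is a uniform permutation $\pi$ of $\{0,\dots,m\}$ that fixes $0$ and $m$. The literals $(i,\varepsilon_i)$ are *true*, and the others are *false*. The true literals of $G_{\pi(t)}$ have *stage* $t$. For $t\in[m]$ we define a *key* $\kappa_t$ in one of two ways.

- *Long keys:* $k=1$, and $\kappa_t$ consists of the literals of stages $0,\dots,t-1$.
- *Short keys:* $k=\lceil2\log_2m\rceil$, and $\kappa_t$ consists of the literals of stage $t-1$.

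A literal $\ell$ of stage $t\ge1$ has key $\kappa(\ell):=\kappa_t$. No other literal has a key.

**Definition 3.1.** In *state* $t$, the indices $\pi(0),\dots,\pi(t)$ and the signs on these groups are disclosed. The player starts in state $0$. A *probe* names an undisclosed group and a vector $z\in\{\pm1\}^n$. If the group is $G_{\pi(t')}$ and $z$ satisfies $\kappa_{t'}$, the probe *hits* and the state becomes $t'$. Otherwise the player learns only that it missed.

We call a *test* $(\ell,z)$ *positive* if $\ell$ has a key and $z$ satisfies it. The player can settle a test with at most one probe, and needs none if the group of $\ell$ is disclosed. After a positive test, that group is disclosed.

**Lemma 3.2.** *For either type of key, a player who makes $Q\le m^2/100$ probes guesses $\varepsilon_n$ with probability less than $0.52$.*

*Proof.* We may fix the player's random choices.

For short keys, first modify the game so that a probe in state $t$ can hit only if $t'=t+1$. The history of the modified game is determined by $\pi$ and the disclosed signs. Given these, a probe with $t'>t+1$ satisfies $\kappa_{t'}$ with probability $2^{-k}\le m^{-2}$. So the modification changes the play with probability at most $0.01$.

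Now consider the game with long keys or the modified game. In both, a hit from state $t$ to state $t+d$ must name $G_{\pi(t+d)}$ and match $\varepsilon$ on the $d-1$ intermediate groups.

Suppose the state reaches at least $m/2$. Let $q_1<\dots<q_h$ be the times of the hits up to that moment, and let $t_1,\dots,t_h$ be the resulting states. Put $t_0=0$ and $d_j=t_j-t_{j-1}$, and note that $t_{h-1}<m/2\le t_h$.

Fix these numbers. Consider a fictitious play that discloses state $t_j$ after probe $q_j$ and reports a miss at all other times, with the strategy extended arbitrarily to impossible histories. If the real play has the fixed numbers, the two plays agree up to time $q_h$.

In the fictitious play, probe $q_j$ depends only on the information in state $t_{j-1}$. The same information determines whether probes $q_1,\dots,q_{j-1}$ met the requirement above. Given it, the remaining signs are uniform. If $t_j<m$, then $\pi(t_j)$ is independently uniform over at least $m/2$ groups. So probe $q_j$ meets the requirement with conditional probability at most $(2/m)2^{1-d_j}$. The factor $2/m$ is lost when $t_j=m$, which can happen only for $j=h$.

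Multiply the resulting bound by $(3/2)^{t_h-m/2}\ge1$ and sum over all choices of the fixed numbers. Since $\sum_{d\ge1}2^{1-d}(3/2)^d=6$, the state reaches at least $m/2$ with probability at most
$$
\frac m2\Big(\frac23\Big)^{m/2}\sum_h\binom Qh\Big(\frac{12}m\Big)^h\le\frac m2\exp\Big(\frac{12Q}m-\frac m2\ln\frac32\Big)\le\frac m2e^{-0.08m}<0.02 .
$$
Hence the original game reaches state $m$ with probability less than $0.03$. No key involves $\varepsilon_n$, so the play does not depend on $\varepsilon_n$ before state $m$. The success probability is therefore at most $1/2+0.03/2$. ∎

Our value problems have two points $a_\ell,b_\ell$ for each literal, with
$$
J=4n,\qquad L=n+1,\qquad\mathcal R=\{(b_\ell,a_\ell):\ell\in\Lambda\}.\tag{3.1}
$$
We set $\hat v(a_\ell)=\hat v(b_\ell)=1$ if $\ell$ has stage $0$, and set all other lower bounds to $0$. These data are known in state $0$. The coordinates will be chosen to meet two conditions.

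- [Imp] If $\ell$ has a key, then $a_\ell$ dominates a convex combination of row permutations of the points $b_\lambda$, $\lambda\in\kappa(\ell)$.
- [Sep] For each false $\lambda$ there is $\xi^\lambda\in\Xi$ such that $h_\lambda(x):=\min_\sigma\langle\xi^\lambda,\sigma(x)\rangle$ is at most $0$ at $a_\lambda$ and $b_\lambda$, and at least $1$ at $a_\ell$ and $b_\ell$ for every true $\ell$.

**Lemma 3.3.** *Under* [Imp] *and* [Sep], *the values $\psi_{\mathcal F}(a_\ell)$ and $\psi_{\mathcal F}(b_\ell)$ equal $1$ for true $\ell$ and $0$ for false $\ell$.*

*Proof.* Every $f\in\mathcal F$ is nonnegative on $\Theta$. If $\ell$ has a key, then [Rnk], [Mon], [QCo] and [Prm] give
$$f(b_\ell)\ge f(a_\ell)\ge\min_{\lambda\in\kappa(\ell)}f(b_\lambda).$$
Induction on the stage yields the lower bound $1$ for true literals.

Conversely, let $f=\max\{0,\min\{1,\min_{\lambda\text{ false}}h_\lambda\}\}$. This is a nondecreasing transform of a concave function, so it is quasiconcave. It satisfies [Mon], [Lip] and [Prm]. It takes the stated values on $\Theta$, so it also satisfies [Mjr] and [Rnk]. ∎

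In particular, estimating $\psi_{\mathcal F}$ at the known label $\theta^*:=a_{(n,1)}$ determines $\varepsilon_n$ with probability at least $2/3$.

## 4. Value Problem

The next theorem shows that the sorting algorithm is optimal up to a constant factor.

**Theorem 4.1.** *Let $m\ge100$ be even and $J=4(m+1)$. There is a family of instances with $J$ points, $M=J/2$ and $N\le J^2$ on which every black-box algorithm that estimates $\psi_{\mathcal F}(\theta^*)$ needs more than $m^2/100$ queries in the worst case. The coordinates are integers of absolute value at most $J$, the ranked pairs are disjoint, and $\psi_{\mathcal F}(\Theta)=\{0,1\}$.*

### 4.1. Hard Instances

Use long keys and the data (3.1), so $n=m+1$. Take $M=2n$ and $K=6n$, which gives $N=12n^2\le J^2$. We identify a row with a linear form in $(u,\tau,\rho)\in(\mathbb R^\Lambda)^3$. Let $\phi_1,\dots,\phi_{2n}$ be the following forms, in this order:
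$$
\begin{aligned}
&u_{(i,1)}+u_{(i,-1)}, && i=1,\dots,n;\\
&\tau(\Lambda);\\
&2u(\kappa(\ell))+\tau(\Lambda)-\tau_\ell, && \ell=(i,\varepsilon_i),\ i=2,\dots,n .
\end{aligned}
$$
We call the last expression the *key form* of $\ell$. Only the key forms depend on the secret. The points are defined as follows.

- Row $q$ of $b_\lambda$ is $\phi_q-2n\,u_\lambda-(2n+2)\rho_\lambda$.
- All entries of $a_\lambda$ equal $2$, except that its first row is zero in every $u$-column and in column $\tau_\lambda$.

No entry of any point exceeds $2$.

### 4.2. Proof of Theorem 4.1

We proceed in three steps:

1. Determine the envelope on these instances.
2. Answer each query with at most one probe.
3. Apply the bound for the game.

**Lemma 4.2.** *The instances satisfy* [Imp] *and* [Sep].

*Proof.* Let $\ell$ have a key. In each $b_\lambda$ with $\lambda\in\kappa(\ell)$, move the row containing the key form of $\ell$ to the top, and average these matrices. In the first row of the average, the $u$-entries are $2-2n/|\kappa(\ell)|\le0$ on $\kappa(\ell)$ and zero elsewhere. The $\tau_\ell$-entry is zero. Every other entry is at most $2$, so [Imp] holds.

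For false $\lambda$, let $\xi^\lambda$ be supported on the first row, with $u$ the indicator of the false literals, $\tau=\mathbf e_\lambda$ and $\rho=0$. Its $1$-norm is $n+1$, and every $\phi_q$ equals $1$ on it. Thus $h_\lambda(a_\lambda)=0$ and $h_\lambda(b_\lambda)=1-2n$. For true $\ell$ we have $h_\lambda(a_\ell)=2$ and $h_\lambda(b_\ell)=1$. This proves [Sep]. ∎

**Lemma 4.3.** *The player can produce a valid solver answer to any query with at most one probe.*

*Proof.* Suppose first that the base point is $b_\ell$. Every coefficient in column $\rho_\ell$ is at least $2n+2$, and every other coefficient is at most $2n+2$. By Lemma 2.2 we may keep only column $\rho_\ell$. Its entries do not depend on the secret, so no probe is needed.

Now let the base point be $a_\ell$. Wherever $a_\ell$ equals $2$, all coefficients are nonpositive. So we keep only the variables $u$ and $\tau_\ell$ in the first row of $\xi$. The constraints from points $a_\lambda\in S$ are known. Those from $b_\lambda\in S$ are
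$$
\upsilon+\phi_q(u,\tau_\ell\mathbf e_\ell)-2n\,u_\lambda\ge w(b_\lambda),\qquad q\in[2n].\tag{4.1}
$$
The key form of any literal other than $\ell$ is at least $\tau_\ell=\phi_{n+1}$. Its constraints are therefore redundant.

Delete all constraints with key forms, and solve the remaining, known LP by a fixed rule. From its solution choose $z\in\{\pm1\}^n$ with $u_{(i,z_i)}\le u_{(i,-z_i)}$ for every $i$, and settle the test $(\ell,z)$. There are two cases.

- The test is negative. If $\ell$ has no key, all deleted constraints were redundant. Otherwise $\kappa(\ell)$ contains some $(i,-z_i)$, and
$$2u(\kappa(\ell))\ge2u_{(i,-z_i)}\ge u_{(i,1)}+u_{(i,-1)}=\phi_i .$$
So the solution satisfies all of (4.1).
- The test is positive. Then $\kappa(\ell)$ is disclosed. Restore the constraints with the key form of $\ell$ and solve again.

In both cases Lemma 2.2 gives a valid answer. ∎

By Lemmas 3.3, 4.2 and 4.3, an algorithm with $Q$ queries yields a player who guesses $\varepsilon_n$ with probability at least $2/3$ using at most $Q$ probes. Lemma 3.2 then forces $Q>m^2/100$. This proves Theorem 4.1. ∎

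## 5. Interpolation

We now show that binary search is also optimal. The proof adapts the classical nested-interval argument for one-dimensional search. The additional difficulty is that one LP can compare all the data points at once.

**Theorem 5.1.** *Let $J=4^H+1$ with $H\ge1$. There is a family of instances with $N=J+2$, $M=L=1$, $\mathcal R=\emptyset$ and $\psi_{\mathcal F}=\hat v$ on $\Theta$ for which the following holds. Every black-box algorithm that estimates $\psi_{\mathcal F}(0)$ needs at least $H/6$ queries with base point $x=0$ in the worst case, even if queries with base points in $\Theta$ are free.*

*Proof.* Put $T=4^H$, $v_0=T$, and $v_t=-t$ for $t\in[T]$. For hidden numbers $\eta_t\in[-T,0]$, let $d_t=v_0+v_t-2\eta_t\in[0,3T]$. In $\mathbb R^2\times\mathbb R^{\{0,\dots,T\}}$ define
$$
\theta_0=(-2T,\ 2T,\ -7T\mathbf e_0),\qquad\theta_t=(d_t+2T,\ d_t-2T,\ -7T\mathbf e_t),\quad t\in[T],
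$$
with $\hat v(\theta_t)=v_t$ for $0\le t\le T$. The function $(x_1,x_2,y)\mapsto\min_t(v_t+7T+y_t)$ is admissible and equals $v_t$ at $\theta_t$. Hence $\psi_{\mathcal F}=\hat v$ on $\Theta$.

*Step 1: we show that $\psi_{\mathcal F}(0)=\mu:=\max_{t\in[T]}\min\{v_t,\eta_t\}$.* Let $f\in\mathcal F$, $t\in[T]$ and $v=\min\{v_t,\eta_t\}$. By [Lip], $f$ is at least $v$ at $\theta_0-(v_0-v)\mathbf 1$ and at $\theta_t-(v_t-v)\mathbf 1$. The midpoint of these two points is at most $(v-\eta_t)\mathbf 1\le0$. So $f(0)\ge v$.

Conversely, let $\gamma=(T-\mu)/(2T)\in[0,1]$ and $\xi=(\frac{1-\gamma}2,\frac{1+\gamma}2,0)$. The function $f=\mu+\max\{\langle\xi,\cdot\rangle,0\}$ satisfies $f(\theta_0)=v_0$ and
$$f(\theta_t)=\max\{\mu,\ v_t+2(\mu-\eta_t)\}\ge v_t .$$
Thus $f\in\mathcal F$ and $f(0)=\mu$.

*Step 2: we determine what a query reveals.* At base point $\theta_t$, the coordinate $y_t$ has coefficient $7T$ in every constraint, and no coefficient is larger. By Lemma 2.2 the query can be answered without knowing $\eta$.

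At base point $0$, only the first two coordinates need be kept. The constraint of $\theta_t$, $t\ge1$, becomes
$$\upsilon+(\xi_1+\xi_2)d_t+2T(\xi_1-\xi_2)\ge w(\theta_t).$$
If $S=\{\theta_0\}$, the LP is known. Otherwise let $t^*$ be the first maximizer of $w(\theta_t)-d_t$ over $\theta_t\in S$ with $t\ge1$. Keep only the constraints of $\theta_{t^*}$ and, if present, $\theta_0$.

Adding equal amounts to $\xi_1$ and $\xi_2$ decreases no left-hand side. So the smaller LP has an optimal solution with $\xi_1+\xi_2=1$, and this solution satisfies the deleted constraints. The answer can therefore be computed from $(t^*,\eta_{t^*})$. Note that $t^*$ is the first maximizer of $c_t+\eta_t$, where $c_t=(w(\theta_t)-v_0-v_t)/2$ for $\theta_t\in S$ and $c_t=-\infty$ otherwise.

*Step 3: we choose $\eta$ at random.* Form integer intervals $I_j=(\alpha_j,\beta_j]$, starting from $I_0=(0,T]$. Let $I_{j+1}$ be the third or fourth quarter of $I_j$, according to an independent fair coin. For $t\in I_j\setminus I_{j+1}$, set
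$$\eta_t=\begin{cases}-\beta_{j+1}&\text{if $t$ is to the left of }I_{j+1},\\-\alpha_j&\text{if $t$ is to the right of }I_{j+1}.\end{cases}$$
Finally $I_H=\{t^\circ\}$, and we set $\eta_{t^\circ}=-t^\circ$. Then $\eta_t\le-\alpha_j$ on $I_j$. Also $\eta_t\le-t^\circ$ for $t<t^\circ$ and $v_t<-t^\circ$ for $t>t^\circ$, so $\mu=-t^\circ$.

Suppose $I_j$ is disclosed, with $j<H$, and a query $c$ arrives. Let $A$ and $B$ be the third and fourth quarters of $I_j$, each of length $s$. Let $C_A$ and $C_B$ be the maxima of $c$ on them. We claim that for at least one outcome of the next coin, $I_{j+1}$ contains no maximizer of $c+\eta$. This is clear if $C_A$ or $C_B$ is $-\infty$. Otherwise we compare the two quarters.

- If $I_{j+1}=A$, the maximum on $A$ is at most $C_A-\alpha_j-2s$, and the maximum on $B$ equals $C_B-\alpha_j$. This outcome works when $C_A-C_B<2s$.
- If $I_{j+1}=B$, the maximum on $B$ is at most $C_B-\alpha_j-3s$, and the maximum on $A$ equals $C_A-\alpha_j-4s$. This outcome works when $C_A-C_B>s$.

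One of these inequalities always holds, which proves the claim.

To answer the query, disclose coins until such an outcome occurs or none remain. The disclosed coins then determine $(t^*,\eta_{t^*})$. Each query discloses at most two coins in expectation, so $Q$ queries disclose all $H$ coins with probability at most $2Q/H$. If a coin remains hidden, the estimate succeeds with conditional probability at most $1/2$. Hence $2/3\le1/2+Q/H$. ∎

## 6. Extensions

In this section we remove permutation invariance by taking $M=1$, and we strengthen the solver.

### 6.1. General Subproblems

**Definition 6.1.** A *query of width $r$* specifies a lower semicontinuous function $\Phi$, with values in $\mathbb R\cup\{+\infty\}$, of the numbers
$$\langle\xi^j,\theta-\theta'\rangle,\qquad j\in[r],\ \theta,\theta'\in\Theta .$$
The solver minimizes $\Phi$ over $(\xi^1,\dots,\xi^r)\in\Xi^r$ and returns the value and a minimizer. For each coordinate in the support of the minimizer, it also reveals that coordinate of every data point. If the problem is posed as an LP with finite value, it returns multipliers as in Definition 2.1. A query may instead be spent on reading one chosen coordinate of all the data points.

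Width one already covers prediction LPs, the non-convex programs of [11] that fit one kinked majorant, and programs that separate many candidates with one hyperplane. The formulation of the whole value problem in [11] uses $J$ hyperplanes, so the width must be limited.

**Theorem 6.2.** *Let $m\ge200$ be even and $1\le r\le m/200$. In each case below there is a family of instances with $M=1$ on which estimating $\psi_{\mathcal F}(\theta^*)$ needs more than $m^2/(200r)$ queries of width $r$ in the worst case:*

*(i) $J=4(m+1)$ and $N=2^{O(J)}$;*

*(ii) $J=4(m+1)\lceil2\log_2m\rceil$ and $N\le J^7$.*

The bounds are $\Omega(J^2/r)$ in case (i) and $\Omega(J^2/(r\log^2J))$ in case (ii). One query can solve $r$ prediction LPs by minimizing the sum of their objectives, so sorting takes $O(J^2/r)$ queries. Thus case (i) is tight. A large dimension is unavoidable in this model, since $N$ queries read the whole input.

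### 6.2. Proof of Theorem 6.2

We again use the data (3.1). In case (i), take long keys and call $[n]$ the only *block*. In case (ii), take short keys and let the groups be the blocks. Each key then lies within one block.

The coordinates are indexed by triples $(\tau,B,z)$, where $B$ is a block, $z\in\{-1,0,1\}^B$, and $\tau=(\mathbf e_\ell+\mathbf e_{\ell'})/2$ for some $\ell,\ell'\in\Lambda$. We call $\tau$ the *tag*, and say it is *pure* if $\ell=\ell'$. There are $n(2n+1)$ tags. This gives $N=2^{O(J)}$ in case (i). In case (ii) we have $3^k\le3m^4$, so $N=n(2n+1)(m+1)3^k\le J^7$.

At coordinate $(\tau,B,z)$, the entries are
$$
a_\ell:\ 2(1-\tau_\ell),\qquad b_{(i,s)}:\ \begin{cases}1-n(1-sz_i),&i\in B,\\0,&i\notin B.\end{cases}\tag{6.1}
$$
There is one exception. Suppose that $\tau=\mathbf e_\ell$, that $\ell$ has a key lying in $B$, and that $z$ satisfies this key. Then the coordinate is a *hole*, and all points have entry $0$ there.

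**Lemma 6.3.** *These instances satisfy* [Imp] *and* [Sep].

*Proof.* Let $\bar b$ be the average of $b_\lambda$ over $\lambda\in\kappa(\ell)$, and note that $a_\ell\ge0$. The entry of $\bar b$ is zero at holes and in blocks that do not contain the key. Consider any remaining coordinate. If $z$ fails the key, the entry of $\bar b$ is at most $1-n/|\kappa(\ell)|\le0$. If $z$ satisfies the key, the entry is $1$. In that case $\tau\ne\mathbf e_\ell$, so the entry of $a_\ell$ is at least $1$. Thus $\bar b\le a_\ell$.

For false $\lambda$, let $\xi^\lambda$ put unit mass on $(\mathbf e_\lambda,B,\varepsilon|_B)$ for every block $B$. None of these coordinates is a hole, and $\|\xi^\lambda\|_1\le L$. The inner product is $0$ with $a_\lambda$ and $1-2n$ with $b_\lambda$. For true $\ell$, it is at least $2$ with $a_\ell$ and equals $1$ with $b_\ell$. ∎

Let $\mathcal I_t$ be the instance in which only literals of stage at most $t$ create holes. It is known in state $t$, and $\mathcal I_m$ is the true instance. Zeroing a coordinate can only shrink the set of attainable vectors $(\langle\xi,\theta\rangle)_{\theta\in\Theta}$. So a query on $\mathcal I_t$ is a relaxation of the true query. The next lemma checks a relaxed solution with one test per hyperplane.

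**Lemma 6.4.** *Let $t<m$ and $\xi\in\Xi$. From the information in state $t$ one can compute $\xi'\in\Xi$ and a test $(\ell,z^*)$, with $\ell$ in a group undisclosed in state $t$, such that:*

*(i) $\xi'$ and $\xi$ have the same inner products with all points of $\mathcal I_t$;*

*(ii) if the test is negative, then $\xi'$ vanishes on every hole of the true instance.*

*Proof.* First delete all mass on holes of $\mathcal I_t$. Call a tag $\mathbf e_\ell$ *pending* if the group of $\ell$ is undisclosed in state $t$. Every remaining hole has a pending tag.

Suppose two coordinates $(\mathbf e_\ell,B,z)$ and $(\mathbf e_{\ell'},B',z')$ with different pending tags both carry mass. Let $\delta$ be the smaller mass. Move $\delta$ from each to the coordinate with the same block and vector but with tag $(\mathbf e_\ell+\mathbf e_{\ell'})/2$. By (6.1), all inner products are preserved. Each such move empties a coordinate with a pending tag, so eventually at most one pending tag $\mathbf e_\ell$ carries mass. If none does, any pending $\ell$ will serve.

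For each block $B$ carrying mass under this tag, let $\bar z\in[-1,1]^B$ be the mass-weighted mean of $z$. Choose $z^*_i\in\{\pm1\}$ with $z^*_i\bar z_i\ge0$ for $i\in B$. Redistribute this mass according to the product distribution on $\prod_{i\in B}\{0,z^*_i\}$ with mean $\bar z$. The entries (6.1) are affine in $z$, so inner products are again preserved. Choose $z^*$ arbitrarily on the other blocks.

If the resulting vector puts mass on a hole $(\mathbf e_\ell,B,z)$, then $z$ satisfies $\kappa(\ell)$. Every nonzero entry of $z$ agrees with $z^*$, so the test is positive. ∎

We can now specify the solver. Given a query, start with $t=0$ and repeat the following pass.

1. Solve the query on $\mathcal I_t$ by a fixed rule. If $t=m$, return the answer.
2. Apply Lemma 6.4 to each of the $r$ vectors. If all tests are negative, return the modified vectors.
3. Otherwise raise $t$ to the least stage of a literal whose test is positive.

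Vectors returned in step 2 avoid all holes and attain the relaxed optimum. Hence they are optimal for the true instance, and their coordinates are given by (6.1). Multipliers from $\mathcal I_t$ also remain optimal. Indeed, the dual constraint of a zeroed coordinate only requires the multiplier of the norm constraint to be nonnegative.

The player can simulate this solver, keeping the game state at least $t$ throughout. If a test on an already disclosed literal is positive, the next value of $t$ is known without probing. Otherwise at most $r$ probes settle all tests of the pass. After such a pass, either the query is answered or the game state has increased. Reading a coordinate takes at most one probe: for a pure tag $\mathbf e_\ell$, test $\ell$ against any sign vector that agrees with the nonzero entries of $z$.

Thus $Q$ queries cost at most $r(Q+m)$ probes. Lemmas 3.2, 3.3 and 6.3 give $r(Q+m)>m^2/100$. Since $rm\le m^2/200$, we obtain $Q>m^2/(200r)$. ∎

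### 6.3. Arbitrary Base Points

An algorithm might also pose prediction LPs at points of its own choosing. This does not help.

**Proposition 6.5.** *Theorem 6.2 remains true, for instances with real coordinates, if a query may also be $\mathsf{LP}(x;S,w)$ at any explicitly given $x\in\mathbb R^N$.*

*Proof.* Translate all data points by a random vector $Y$, where the $-Y_\nu$ are independent exponential variables with mean $\Gamma=10m^2NJ$. The player samples $Y$. The sample values and the optimization problems of Definition 6.1 are unchanged. Call a coordinate *seen* once it has been revealed or read.

In a query at $x$, the coefficients of coordinate $\nu$ equal the offset $Y_\nu-x_\nu$ plus untranslated entries. These entries lie in an interval of length less than $J$. The player reads the unseen coordinate $\nu^*$ of largest offset, if there is one, using at most one probe. Suppose every other unseen offset is smaller by more than $J$. Then Lemma 2.2 answers the query from seen coordinates. Otherwise we declare failure.

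Condition on the secret, the algorithm's random choices, the past without failure, $\nu^*$ and $Y_{\nu^*}$. This imposes only an upper bound on each other unseen $Y_\nu$. By memorylessness, each still has density at most $1/\Gamma$. A query therefore fails with probability at most $NJ/\Gamma$, and the total failure probability over at most $m^2$ queries is at most $0.1$. Since $2/3-0.1>0.52$, Lemma 3.2 applies as before. ∎

## 7. Conclusion

With black-box access to prediction LPs, the dimension-free counts $O(J^2)$ and $O(\log J)$ of [11] can be improved only by constant factors. Randomization, primal and dual solutions, and an additive error below $1/2$ do not change this. In unrestricted dimension, the quadratic bound also survives non-convex subproblems in a bounded number of hyperplanes.

We have not determined whether the factor $\log^2J$ in Theorem 6.2(ii) can be removed, or how the optimal count depends on $N$. Our constructions also rely on [Mon], so the non-monotone variant of [11] remains open.

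## References

[1] P. Afshani, M. Agrawal, B. Doerr, C. Doerr, K. G. Larsen, and K. Mehlhorn, *The query complexity of a permutation-based variant of Mastermind*, Discrete Appl. Math., 260 (2019).

[2] D. Angluin, *Queries and concept learning*, Mach. Learn., 2 (1988).

[3] J. Blikstad, J. van den Brand, S. Mukhopadhyay, and D. Nanongkai, *Breaking the quadratic barrier for matroid intersection*, STOC 2021; arXiv:2102.05548.

[5] W. B. Haskell, W. Huang, and H. Xu, *Preference elicitation and robust optimization with multi-attribute quasi-concave choice functions*, arXiv:1805.06632.

[6] W. B. Haskell, H. Xu, and W. Huang, *Preference robust optimization for choice functions on the space of CDFs*, SIAM J. Optim., 32 (2022).

[7] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10 (1994).

[8] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

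[9] S. Pokutta, *Lower bounds for randomized linear-oracle optimization over strongly convex sets*, arXiv:2610.13590.

[10] S. S. Vempala, *A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model*, arXiv:2609.30215.

[11] J. Wu, W. B. Haskell, W. Huang, and H. Xu, *Efficiently computing the quasiconcave envelope with incomplete information*, arXiv:2008.13309.

[12] J. Wu, W. B. Haskell, W. Huang, and H. Xu, *Robust data-driven quasiconcave optimization*, arXiv:2508.19787.
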